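# LOCALLY PRIVATE CYCLE COUNTING: OPTIMAL ONE-ROUND RATES AND A PARITY SPLIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the root mean squared error (RMSE) of counting $k$-cycles, $k\ge4$, in an $n$-vertex graph when every vertex sends one $\varepsilon$-edge-private message computed from its adjacency row. For even $k$ we determine the minimax RMSE at every $\varepsilon\le1$: it is $\Theta(\min\{n^k,n^{k-1}/\varepsilon\})$. For odd $k$ the same rate holds when $\varepsilon\ge n^{-1/2}$, but the minimax RMSE is already $\Theta(n^k)$ at $\varepsilon=n^{-3/4}$. We also determine the rate of protocols that randomize each edge separately. Error $o(n^k)$ is possible exactly when $\varepsilon\gg n^{-1}$ for even cycles, when $\varepsilon\gg n^{-3/4}$ for odd cycles, and when $\varepsilon\gg n^{-1/2}$ for per-edge protocols. In particular, randomized response can be suboptimal by a factor $\sqrt n$. Our protocol applies spectral deflation to a nested sequence of sketches. It satisfies pure differential privacy, needs no shuffler, and loses no logarithmic factors. The lower bounds allow approximate privacy. For odd $k$ and $n^{-3/4}\ll\varepsilon\ll n^{-1/2}$, our bounds do not match.

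## 1 INTRODUCTION

Short cycles are standard summaries of a network. In the local model of edge differential privacy (DP), each vertex knows its own row of the adjacency matrix $A$ and sends a randomized message to an untrusted analyzer. The usual one-round protocol applies randomized response to every edge. For constant $\varepsilon$ it counts any $k$-vertex pattern with error $O(n^{k-1})$, which is optimal for triangles (Eden et al., 2023) and cliques (Suppakitpaisarn et al., 2025). For cycles of length $k\ge4$, the best lower bound we know of is $\Omega(n^{k-3/2}/\varepsilon)$ (Suppakitpaisarn et al., 2025; Chen & Peng, 2026).

The closest work is Anonymous (2026), which we call [CC]. Its Theorem 5 gives the lower bound $\Omega(n^{k-1}/\varepsilon)$ for *per-edge* protocols, in which each edge passes through a separate pure-DP channel. Randomized response matches that bound for $\varepsilon\ge n^{-(k-2)/(2k-2)}$. For odd $k\ge5$, Theorem 4 of [CC] attains the same error down to $\varepsilon=n^{-1/2}$, using a trusted shuffler and approximate DP. [CC] also observes that even traces of $A$ are functions of the wedge matrix $W=A^2$ and odd traces are not.

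Three questions remain. Does the lower bound hold when a user may process its whole row? Can such processing improve on randomized response? Does parity affect the optimal error? We answer all three affirmatively.

**Contributions.**

- **A protocol beyond randomized response.** A one-round, pure-DP local protocol has RMSE $O(n^{k-1}/\varepsilon)$ on every graph. This holds at every $\varepsilon\le1$ for even $k$, and for $\varepsilon\ge n^{-1/2}$ for odd $k\ge5$.
- **A matching lower bound.** The bound $\Omega(\min\{n^k,n^{k-1}/\varepsilon\})$ holds for arbitrary randomizers of rows, including approximate-DP ones.
- **Parity split.** At $\varepsilon=n^{-3/4}$, even cycles can be counted with RMSE $O(n^{k-1/4})$, while odd cycles require $\Omega(n^k)$.
- **The per-edge rate.** We find the minimax RMSE of the model of [CC] at every $\varepsilon\le1$. At $\varepsilon=n^{-1/2}$ it exceeds the local rate by a factor $\sqrt n$.

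**Results and scope.** The table concerns one-round local protocols with $k\ge4$ and $1/n\le\varepsilon\le1$. Our protocol needs two wedge factors, so it does not cover triangles. Unlike the odd-cycle estimators of [CC], it is not unbiased.

| Question | Earlier work | This paper |
|---|---|---|
| Lower bound $n^{k-1}/\varepsilon$ | pure per-edge protocols | all protocols, Thm. 4 |
| Matching upper bound, even $k$ | $\varepsilon\ge n^{-(k-2)/(2k-2)}$ | every $\varepsilon$, Thm. 3 |
| Matching upper bound, odd $k$ | $\varepsilon\ge n^{-(k-2)/(2k-2)}$ | $\varepsilon\ge n^{-1/2}$, Thm. 3 |
| Threshold for error $o(n^k)$ | $\varepsilon\gg n^{-1/2}$ suffices | $n^{-1}$ (even), $n^{-3/4}$ (odd), Cor. 1 |
| Exact per-edge rate | $\varepsilon\ge n^{-(k-2)/(2k-2)}$ | every $\varepsilon$, Thm. 6 |

## 2 PRELIMINARIES

**Differential privacy.** A randomizer $Q$ on bit vectors is $(\varepsilon,\delta)$-DP if $\Pr[Q(a)\in E]\le e^\varepsilon\Pr[Q(a')\in E]+\delta$ for all events $E$ and all $a,a'$ differing in one bit. It is *pure* if $\delta=0$. Pure budgets add under composition. Adding Laplace noise of scale $1/\varepsilon$ to each coordinate of a query of $\ell_1$-sensitivity one is $\varepsilon$-DP (Dwork et al., 2006).

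**Definition 1** (Non-interactive local protocol)**.** *Public coins are drawn independently of the graph. Given these coins, the vertices independently send messages $Y_v\sim Q_v(a_v)$, where $a_v$ is row $v$ of $A$. Each $Q_v$ is $(\varepsilon,\delta)$-DP for every value of the coins. The analyzer outputs any function of the messages and coins.*

**Trust models.** In a *per-edge* protocol, each bit $A_{vw}$ passes independently through its own $(\varepsilon,\delta)$-DP channel. Assigning each pair to one endpoint shows that this is a special case of Definition 1.

**Graph notation.** Let $N_k(G)$ count the simple, not necessarily induced, $k$-cycles of $G$. At most $\binom k2n^{k-1}$ closed $k$-walks repeat a vertex, so
$$|\operatorname{tr}(A^k)-2kN_k|\le\tbinom k2n^{k-1}.\tag{1}$$
Let $\mathcal R_k$ be the infimum over local protocols of $\max_G\mathbb E[(\widehat N-N_k(G))^2]^{1/2}$. Define $\mathcal R_k^{\rm edge}$ likewise for per-edge protocols. A graph is *dense* if all its degrees are at least $n/5$.

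**Conventions.** Throughout, $k$ is fixed, $n$ is sufficiently large, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon^2/4$. Constants $c,C$ and implied constants depend only on $k$. We put
$$\eta=\frac1{n\varepsilon},\qquad \zeta=\sqrt n\,\eta^2=\frac1{n^{3/2}\varepsilon^2}.$$
Thus $\zeta\le\eta$ exactly when $\varepsilon\ge n^{-1/2}$.

The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a random matrix $X$, we write $[X]_{\rm op}$, $[X]_F$ and $[X]_*$ for the $L^q$ norms of these quantities, where $q=4\lceil k/2\rceil$. The Euclidean norm of a vector is $|\cdot|$.

## 3 THE STATISTICAL PARITY SPLIT

**Theorem 1** (Minimax rates)**.** *For even $k\ge4$,*
$$\mathcal R_k=\Theta\big(\min\{n^k,\ n^{k-1}/\varepsilon\}\big).$$
*For odd $k\ge5$,*
$$c\,n^k\min\{1,\eta+\zeta^{k/2}\}\le\mathcal R_k\le C\,n^k\min\{1,\eta+\zeta\}.$$
*In particular, for odd $k$ the rate is $\Theta(n^{k-1}/\varepsilon)$ if $\varepsilon\ge n^{-1/2}$, and $\Theta(n^k)$ if $\varepsilon\le n^{-3/4}$. The upper bounds hold with $\delta=0$. The lower bounds hold even if accuracy is required only on dense graphs.*

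*Proof.* Combine Theorems 2–5 below. The constant output $0$ has error at most $n^k$. □

Together with the per-edge rate of Theorem 6, this gives three different thresholds.

**Corollary 1** (Thresholds)**.** *Let $k\ge4$ and $\varepsilon=\varepsilon(n)$. For even $k$, $\mathcal R_k=o(n^k)$ if and only if $\varepsilon n\to\infty$. For odd $k$, $\mathcal R_k=o(n^k)$ if and only if $\varepsilon n^{3/4}\to\infty$. For either parity, $\mathcal R_k^{\rm edge}=o(n^k)$ if and only if $\varepsilon n^{1/2}\to\infty$.*

## 4 A MULTILEVEL DEFLATION PROTOCOL

Put $\bar A=A/n$ and $\bar W=\bar A^2$, so that $\|\bar A\|_F\le1$ and $\|\bar W\|_*\le1$. As in [CC], we write $\operatorname{tr}(\bar A^k)$ as the trace of a product of $p=\lceil k/2\rceil$ factors and release the factors independently. Every factor is $\bar W$, except that the last is $\bar A$ when $k$ is odd.

We release $r\times r$ sketches of these factors. Sketching costs about $r^{-1/2}$, while the privacy noise in a wedge sketch has operator norm about $\eta\sqrt r$. No single $r$ balances these effects at error $\eta$. We therefore use large sketches to estimate the contribution of large singular values, and pass only the residual to smaller sketches. The sketches are nested, so the analyzer can form each residual without further communication.

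### 4.1 CONSTRUCTION

A *folding* $F:\mathbb R^{r'}\to\mathbb R^r$, where $r$ divides $r'$, splits the coordinates into $r$ classes of equal size, multiplies each coordinate by a sign, and sums each class. Its columns are signed basis vectors, and $\|F\|_{\rm op}=\sqrt{r'/r}$. A folding has *uniform signs* if its signs are independent and uniform given its classes. A *random folding* has uniform signs and uniformly random classes. A composition of independent random foldings is a folding with uniform signs.

**Lemma 1** (Sketch releases)**.** *Let $\lambda\ge1$, $\eta^{-1/2}\le r\le\eta^{-2}$ and $n\le D\le n+\eta^{-2}$. Pad $A$ with zeros to size $D\times D$. Let $S,S':\mathbb R^D\to\mathbb R^r$ be public foldings with uniform signs. There are non-interactive pure $(\varepsilon/\lambda)$-DP local protocols that output $S\bar WS'^\top+M$ (the wedge release) and $S\bar AS'^\top+M'$ (the edge release), where*
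$$[M]_{\rm op}\le C\lambda^2\eta\sqrt r,\tag{2}$$
$$\|\langle M,Z\rangle\|_{L^2}\le C\lambda^2\eta\,\big\|\|Z\|_F\big\|_{L^4},\qquad
\|\langle M',Z\rangle\|_{L^2}\le C\lambda\eta\sqrt{D/r}\,\big\|\|Z\|_F\big\|_{L^4}.\tag{3}$$
*Here $Z$ is any random matrix that, given $S,S'$, is independent of the coins of the release.*

The proof is in Appendix A.2. When $\varepsilon<n^{-1/2}$, the wedge release is a nonlinear function of the row.

Let $K\ge2$ be an integer depending only on $k$, fixed in Appendix A.3. If $1/\eta<K^9$, the protocol outputs $0$. Otherwise let $\ell\ge3$ be the largest integer with $K^{3\ell}\le1/\eta$, and set
$$r_j=K^{6\ell-2j},\qquad \lambda_j=(p+2)2^{j+1}\qquad(0\le j\le2\ell).$$
Let $D=r_{-1}$ be the least multiple of $r_0$ that is at least $n$. These dimensions satisfy the hypotheses of Lemma 1. Denote the $p$ padded factors by $R_1^{(-1)},\dots,R_p^{(-1)}$. The first two equal $\bar W$, because $k\ge4$. The index $p+1$ means $1$.

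**Algorithm 1** Multilevel deflation

1. **Public coins.** For $i\le p$ and $0\le j\le2\ell$, draw independent random foldings $F_i^{(j)}:\mathbb R^{r_{j-1}}\to\mathbb R^{r_j}$. Put $S_i^{(j)}=F_i^{(j)}\cdots F_i^{(0)}$.
2. **Releases.** For all $i,j$, the users release $S_i^{(j)}R_i^{(-1)}S_{i+1}^{(j)\top}$ by Lemma 1 with $\lambda=\lambda_j$. For $i=1,2$ they release it twice. Every release uses fresh coins.
3. **Deflation.** For $j=0,\dots,2\ell$ in turn, define
$$X_i^{(j)}=F_i^{(j)}R_i^{(j-1)}F_{i+1}^{(j)\top},\qquad R_i^{(j)}=X_i^{(j)}-L_i^{(j)},$$
where $L_i^{(j)}$ is computed as follows. The matrix $X_i^{(j)}$ differs from the target of Step 2 by folded copies of the known matrices $L_i^{(0)},\dots,L_i^{(j-1)}$. Subtracting them gives $\widehat X_i^{(j)}=X_i^{(j)}+M_i^{(j)}$ and, for $i=1,2$, a second copy $X_i^{(j)}+\widetilde M_i^{(j)}$. For $i=1,2$, let $L_i^{(j)}$ be the rank-$K^j$ truncated singular value decomposition of the second copy. For $i\ge3$, let $L_i^{(j)}=0$.
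4. **Readout.** Omitting the superscript $(j)$, compute
$$\widehat T_j=\operatorname{tr}\big[(L_1\widehat X_2+\widehat X_1L_2-L_1L_2)\widehat X_3\cdots\widehat X_p\big]\quad(j<2\ell),\qquad \widehat T_{2\ell}=\operatorname{tr}\big[\widehat X_1\cdots\widehat X_p\big].$$
5. **Return** $\widehat N=\frac{n^k}{2k}\sum_{j=0}^{2\ell}\widehat T_j$.

### 4.2 TELESCOPING

Let $T_j$ be $\widehat T_j$ with each $\widehat X_i$ replaced by $X_i$. Let $\Delta_j=\operatorname{tr}\prod_iX_i^{(j)}-\operatorname{tr}\prod_iR_i^{(j-1)}$ be the folding error at level $j$.

**Lemma 2** (Error decomposition)**.**
$$\sum_j\widehat T_j-\operatorname{tr}(\bar A^k)=\sum_j\Delta_j+\sum_j(\widehat T_j-T_j).$$

*Proof.* For $j<2\ell$ we have $T_j=\operatorname{tr}\prod_iX_i^{(j)}-\operatorname{tr}\prod_iR_i^{(j)}$. For $j=2\ell$ the second trace is absent. Hence $\sum_j(T_j-\Delta_j)=\operatorname{tr}\prod_iR_i^{(-1)}=\operatorname{tr}(\bar A^k)$. □

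### 4.3 PRIVACY

**Theorem 2** (Privacy)**.** *Algorithm 1 is a non-interactive local protocol with pure $\varepsilon$-DP randomizers.*

*Proof.* Only Step 2 reads the graph, and no release depends on another. The budgets add to $\sum_j(p+2)\varepsilon/\lambda_j\le\varepsilon$. □

### 4.4 ACCURACY

**Theorem 3** (Accuracy)**.** *On every graph, Algorithm 1 has RMSE $O(n^{k-1}/\varepsilon)$ for even $k\ge4$, and $O(n^{k-1}/\varepsilon+n^{k-3/2}/\varepsilon^2)$ for odd $k\ge5$.*

*Proof sketch.* Up to factors $C^j$, the two deflated factors at level $j$ have operator norm $K^{-j}$ and Frobenius norm $K^{-j/2}$. The folding error and the wedge noise then each cost $\eta K^{-j/2}$. For odd $k$, the noise in the edge release costs $(\eta+\zeta)K^{-j/2}$. A large $K$ makes these errors summable. The full proof is in Appendix A.3. □

## 5 LOCAL AND PER-EDGE LOWER BOUNDS

The first bound extends Theorem 5 of [CC] to all non-interactive local protocols.

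**Theorem 4** (Local lower bound, every cycle length)**.** *For $k\ge3$, every non-interactive local protocol has RMSE $\Omega(\min\{n^k,n^{k-1}/\varepsilon\})$ on some dense graph.*

*Proof sketch.* Following Eden et al. (2023), we run each randomizer twice and use the results to answer many rank-one queries. To gain the factor $1/\varepsilon$, we spread each secret bit over a $b\times b$ block with $b\asymp1/\varepsilon$, masked by random vertex signs. The masks make the squared Hellinger cost of flipping the block $O(b^2\varepsilon^2)$ on average. The full proof is in Appendix A.5. □

**Theorem 5** (Odd cycles)**.** *For odd $k\ge5$, every non-interactive local protocol has RMSE $\Omega(n^k\min\{1,\zeta^{k/2}\})$ on some dense graph.*

*Proof sketch.* We compare a random dot-product graph with its complement. Each vertex's latent vector affects both its own row and the other rows. We interpolate the correlation between these two roles from $1$ to $-1$. The derivative of the transcript law is controlled by a sum of nearly orthogonal terms, each of which pays the privacy cost at two users. The full proof is in Appendix A.6. □

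**Theorem 6** (Per-edge rate)**.** *For $k\ge3$,*
$$\mathcal R_k^{\rm edge}=\Theta\big(\min\{n^k,\ n^{k-1}/\varepsilon+n^{k/2}/\varepsilon^k\}\big).$$

The proof is in Appendix A.7. For $k\ge4$ and $n^{-1/2}\le\varepsilon\ll n^{-(k-2)/(2k-2)}$, Algorithm 1 therefore has asymptotically smaller worst-case error than every post-processing of randomized response.

## 6 RELATED WORK

**Local-DP graph counting.** Hillebrand et al. (2023) hash adjacency lists to save communication. Chen & Peng (2026) count $k$-cycles in two rounds with RMSE $O(n^{k-3/2}/\varepsilon^k)$, so Theorem 4 cannot extend to interactive protocols. They also use private sketches to learn a public approximation of $A$, which they correct in later rounds. Our corrections all take place at the analyzer.

**Shuffle-model graph counting.** [CC] deflates the top eigenvector of a shuffled wedge release to count 5-cycles in random graphs. Bitansky et al. (2025) show that central-model mechanisms can be realized with a shuffler at essentially the same utility. Our results concern the model with no trusted party.

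**Trace estimation.** Foldings are balanced CountSketch matrices (Charikar et al., 2002). Removing a low-rank part and sketching the remainder is the idea behind Hutch++ (Meyer et al., 2021). Telescoping a trace across decreasing dimensions appears in Frommer et al. (2021). Algorithm 1 adapts these ideas to sketches that can be observed only with privacy noise.

## 7 CONCLUSION

The rate $n^{k-1}/\varepsilon$ is optimal for one-round local counting of even cycles throughout $1/n\le\varepsilon\le1$, and of odd cycles with $k\ge5$ for $\varepsilon\ge n^{-1/2}$. Parity determines how small $\varepsilon$ can be before estimation becomes impossible. We have not determined the odd-cycle rate for $n^{-3/4}\ll\varepsilon\ll n^{-1/2}$, where it lies between $n^k(\eta+\zeta^{k/2})$ and $n^k\zeta$, up to constants.

## A TECHNICAL APPENDIX

Appendices A.1–A.3 prove the upper bound. Appendices A.4–A.7 prove Theorems 4–6.

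### A.1 Foldings

**Lemma 3** (Norms and traces under folding)**.**

*(a) If $S$ has uniform signs and $R$ is fixed, then $[SR]_F\le C\|R\|_F$ and $[SR]_*\le C\|R\|_*$. The constant does not depend on the dimensions.*

*(b) Let $F_1,\dots,F_p$ be independent random foldings into $\mathbb R^r$, and let $R_1,\dots,R_p$ be fixed. Then*
$$\Big\|\operatorname{tr}\prod_iF_iR_iF_{i+1}^\top-\operatorname{tr}\prod_iR_i\Big\|_{L^2}\le C\|R_1\|_F\Big(\frac{\|R_2\|_{\rm op}}{\sqrt r}+\frac{\|R_2\|_F}r\Big)\prod_{i\ge3}\|R_i\|_F.$$

*Proof.* (a) Given the classes, $SR$ is a Rademacher sum with $\mathbb E\|SR\|_F^2=\|R\|_F^2$. The Khintchine–Kahane inequality gives the first bound. For the second, take a singular value decomposition $R=\sum_as_au_av_a^\top$. Then $\|SR\|_*\le\sum_as_a|Su_a|$, and the first bound applies to each $u_a$.

(b) Put $E_i=F_i^\top F_i-I$. Its diagonal vanishes. Its entry $(a,b)$ is the product of the signs of $a$ and $b$ if they share a class, and zero otherwise. Two coordinates share a class with probability at most $1/r$. Hence, for every fixed $Z$,
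$$\mathbb E\langle E_i,Z\rangle^2\le\frac1r\sum_{a<b}(Z_{ab}+Z_{ba})^2\le\frac2r\|Z\|_F^2.\tag{4}$$

By cyclicity, the first trace equals $\operatorname{tr}\prod_i(I+E_i)R_i$. Each error term has the form $\operatorname{tr}(E_{i_1}P_1\cdots E_{i_t}P_t)$ with $t\ge1$, where $P_1,\dots,P_t$ split the cyclic product of the $R_i$ into consecutive pieces. This is a multilinear form in independent matrices, and its coefficient tensor has Euclidean norm $\prod_a\|P_a\|_F$. Tensorizing the second-moment bound (4) bounds its $L^2$ norm by $(2/r)^{t/2}\prod_a\|P_a\|_F$.

For $t=1$, use $\|P_1\|_F\le\|R_1\|_F\prod_{i\ge2}\|R_i\|_{\rm op}$. For $t\ge2$, use $\prod_a\|P_a\|_F\le\prod_i\|R_i\|_F$. □

### A.2 The releases: Lemma 1

We use one result on random matrices. Let $\Xi$ be an $a\times r$ matrix of independent uniform signs, or of independent Laplace variables of scale one. For every fixed $r'\times a$ matrix $B$,
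$$[B\Xi]_{\rm op}\le C(\sqrt r+\sqrt{r'})\|B\|_{\rm op}.\tag{5}$$
For the first moment this is Theorem 1.1 of Vershynin (2011). The $L^q$ norm is at most a constant times the first moment, by Kahane's inequality for signs and by Borell's lemma for log-concave laws.

**Edge release.** User $v$ sends $S'a_v$ with Laplace noise of scale $2\lambda/\varepsilon$ in each coordinate. The columns of $S'$ have $\ell_1$ norm one, so this costs $\varepsilon/(2\lambda)$. After division by $n$, the analyzer holds $B'+\Xi'$, where $B'=\bar AS'^\top$. The first $n$ rows of $\Xi'$ have independent Laplace entries of variance $8\lambda^2\eta^2$, and its other rows vanish.

The output is $S(B'+\Xi')$. Since $\langle S\Xi',Z\rangle=\langle\Xi',S^\top Z\rangle$ and $\|S\|_{\rm op}=\sqrt{D/r}$, the second bound in (3) follows.

**Wedge release for $\varepsilon\ge n^{-1/2}$.** Obtain $B'+\Xi'$ as above and, independently, $B+\Xi$ with $B=\bar AS^\top$. Output $(B+\Xi)^\top(B'+\Xi')$, so that
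$$M=B^\top\Xi'+\Xi^\top B'+\Xi^\top\Xi'.$$
Lemma 3(a) gives $[B]_F,[B']_F\le C$. In this regime $\eta\sqrt n\le1$, so (5) gives $[\Xi]_{\rm op}\le C\lambda\eta(\sqrt n+\sqrt r)\le C\lambda$. Applying (5) conditionally to each of the three terms proves (2).

Given $S,S',Z$, the inner products of these terms with $Z$ have $L^2$ norms at most
$$3\lambda\eta\|B\|_F\|Z\|_F,\qquad 3\lambda\eta\|B'\|_F\|Z\|_F,\qquad 8\lambda^2\eta^2\sqrt n\,\|Z\|_F.$$
Cauchy–Schwarz now gives the first bound in (3).

**Wedge release for $\varepsilon<n^{-1/2}$.** Here $r\le n$ and $D\le2n$. We use the complex Riesz product of Salem & Zygmund (1947). For $g\in\{\pm1\}^r$ and $z\in\mathbb R^r$, let
$$\varphi_g(z)=\omega(|z|)\operatorname{Im}\prod_{a=1}^r(1+\mathrm i\,g_az_a),\qquad\omega(t)=\min\{1,(3-t)_+\}.$$
For uniform $g$, expanding the product gives $\mathbb E[\varphi_g(z)g]=\omega(|z|)z$. The product has modulus at most $e^{|z|^2/2}$, so $|\varphi_g|\le e^{9/2}$.

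Changing one coordinate of $z$ by $h$, with $|h|\le1$, changes $\varphi_g$ by at most $2e^8|h|$. Indeed, either both points have norm at least $3$, or both have norm at most $4$.

Put $x_v=a_v/\sqrt n$, so that $\bar W=\frac1n\sum_vx_vx_v^\top$. With fresh public uniform sign vectors $g_v,g_v'$, user $v$ computes
$$\phi_v=\varphi_{g_v}(Sx_v)\,\varphi_{g_v'}(S'x_v).$$
There is an absolute constant $C_1$ such that $|\phi_v|\le C_1$ and one input bit changes $\phi_v$ by at most $C_1/\sqrt n$. Let $b=2C_1\lambda/(\varepsilon\sqrt n)\ge2C_1$. The user sends $Y_v=\pm b$ with probabilities $(1\pm\phi_v/b)/2$. These probabilities are at least $1/4$, and one bit changes them by at most $\varepsilon/(4\lambda)$. The message is therefore $(\varepsilon/\lambda)$-DP.

The analyzer outputs $\frac1n\sum_vY_vg_vg_v'^\top$. Write $M=M_0+M_1$, where
$$M_0=\mathbb E[M\mid S,S']=\frac1n\sum_v\big(\omega(|Sx_v|)\,\omega(|S'x_v|)-1\big)Sx_v(S'x_v)^\top.$$

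*Bias.* Given the classes, the coordinates of $Sx_v$ are independent Rademacher sums. Their variances $\tau_a$ satisfy $\tau_a\le D/(rn)\le2/r$ and $\sum_a\tau_a\le1$. Comparison with Gaussian moments gives
$$\mathbb E\,e^{r|Sx_v|^2/8}\le\prod_a(1-r\tau_a/4)^{-1/2}\le e^{r/4}.$$
Thus $\Pr[|Sx_v|>2]\le e^{-r/4}$, and likewise for $S'$. Hölder's inequality and Lemma 3(a) yield $[M_0]_F\le Ce^{-cr}\le C/r^2\le C\eta$. So $M_0$ satisfies (2) and (3).

*Fluctuation.* Given $S,S'$, the matrix $M_1$ is an average of $n$ independent centered terms. For fixed $Z$, the variance of $\langle M_1,Z\rangle$ is at most $b^2\|Z\|_F^2/n$. Since $b/\sqrt n=2C_1\lambda\eta$, this proves (3).

Symmetrization replaces each $Y_v$ by $b$ times an independent sign. Hence $[M_1]_{\rm op}\le\frac{2b}n[\Gamma^\top\Gamma']_{\rm op}$, where $\Gamma,\Gamma'$ are independent $n\times r$ sign matrices. Two applications of (5) bound this by $C\frac bn\sqrt{nr}\le C\lambda\eta\sqrt r$, which proves (2). □

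### A.3 Full proof of Theorem 3

If $1/\eta<K^9$, the output $0$ has error at most $n^k\le K^9n^k\eta$. Assume otherwise.

Write $x_j\preceq y_j$ if $x_j\le C_KC^jy_j$ for all $0\le j\le2\ell$. Here $C_K$ may depend on $k$ and $K$, but $C$ depends on $k$ only. In particular, $K^{-3\ell}\le K^3\eta\preceq\eta$.

**Step 1: norms.** By (2) and $\eta K^{3\ell}\le1$, every wedge noise matrix at level $j$ satisfies
$$[M]_{\rm op}\le C4^jK^{-j}.\tag{6}$$
If $L$ is the rank-$\rho$ truncation of $X+\widetilde M$, Weyl's inequality for singular values gives
$$\|L\|_*\le\|X\|_*+\rho\|\widetilde M\|_{\rm op},\qquad\|X-L\|_{\rm op}\le\|X\|_*/\rho+2\|\widetilde M\|_{\rm op}.\tag{7}$$

The matrices $R_i^{(j-1)}$ depend only on earlier levels, so they are independent of the foldings $F^{(j)}$. For $i=1,2$, Lemma 3(a), (6) and (7) give
$$[X_i^{(j)}]_*\le C[R_i^{(j-1)}]_*,\qquad[R_i^{(j)}]_*\le2[X_i^{(j)}]_*+C4^j.$$
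Both nuclear norms are therefore $\preceq1$. The second bound in (7) then gives $[R_i^{(j)}]_{\rm op}\preceq K^{-j}$.

For $j\ge1$ the foldings have operator norm $K$, so $\|X_i^{(j)}\|_{\rm op}\le K^2\|R_i^{(j-1)}\|_{\rm op}$. For $j=0$, bound the operator norm by the nuclear norm. Using $L=X-R$ and $\|U\|_F^2\le\|U\|_{\rm op}\|U\|_*$, we conclude that
$$[U]_{\rm op}\preceq K^{-j},\qquad[U]_F\preceq K^{-j/2}\qquad\text{for }U\in\{R_i^{(j-1)},X_i^{(j)},L_i^{(j)}\},\ i=1,2.\tag{8}$$

For $i\ge3$, Lemma 3(a) gives $[R_i^{(j-1)}]_F,[X_i^{(j)}]_F\preceq1$.

At the last level $j=2\ell$, the wedge noise also satisfies both bounds in (8), because
$$[M]_F\le\sqrt{r_{2\ell}}\,[M]_{\rm op}\preceq K^{\ell}K^{-2\ell}=K^{-j/2}.$$

**Step 2: folding errors.** Apply Lemma 3(b) conditionally on the earlier levels, and then Hölder's inequality. This gives
$$\|\Delta_j\|_{L^2}\preceq K^{j-3\ell}K^{-3j/2}+K^{2j-6\ell}K^{-j}\preceq\eta K^{-j/2},$$
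where the last step uses $j\le2\ell$.

**Step 3: privacy noise.** Substitute $\widehat X_i=X_i+M_i$ in $\widehat T_j-T_j$. The result is a sum of $O(1)$ traces of products of $p$ matrices, each containing some $M_i$. Every factor has $[\cdot]_{\rm op}\preceq1$, except possibly the noise of the edge release. The factors in positions 1 and 2 have $[\cdot]_{\rm op}\preceq K^{-j}$.

If $j<2\ell$, one of those two positions holds an $L_i$, which has $[\cdot]_F\preceq K^{-j/2}$. If $j=2\ell$, the factors in both positions have this Frobenius bound.

Choose a noise factor $M_i$ in a trace and write the trace as $\langle M_i,Z\rangle$. The matrix $Z$ does not use the coins of that release, because the matrices $L$ come from the second copies. Thus (3) applies. There are two cases.

*The trace contains no edge-release noise.* Choose any of its noise factors. Then $Z$ contains a factor with $[\cdot]_F\preceq K^{-j/2}$, and its other factors have $[\cdot]_{\rm op}\preceq1$. By (3) and Hölder's inequality with $q=4p$, the trace has $L^2$ norm $\preceq\eta K^{-j/2}$.

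*The trace contains the edge-release noise $M_p$.* This occurs only for odd $k$, where $p\ge3$. Choose $M_p$. Now $Z$ contains both positions 1 and 2, so $\big\|\|Z\|_F\big\|_{L^4}\preceq K^{-3j/2}$. Moreover,
$$\sqrt{D/r_j}\le K^j\sqrt{1+n/r_0}\preceq K^j(1+\sqrt n\,\eta).$$
By (3), the trace has $L^2$ norm $\preceq(\eta+\zeta)K^{-j/2}$.

**Step 4: summation.** Let $\theta=\eta$ for even $k$ and $\theta=\eta+\zeta$ for odd $k$. Lemma 2 gives
$$\Big\|\sum_j\widehat T_j-\operatorname{tr}(\bar A^k)\Big\|_{L^2}\le C_K\,\theta\sum_{j\ge0}(C/\sqrt K)^j.$$
Since $C$ does not depend on $K$, we may fix $K\ge4C^2$. The right side is then $O(\theta)$. By (1), passing to $N_k$ adds $O(n^{k-1})\le O(n^k\eta)$. □

### A.4 Binary channels

In the lower bounds we fix the public coins. All estimates are uniform in their value and use graph distributions that do not depend on it, so they can be averaged over the coins.

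Write $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. This quantity is jointly convex and subadditive over product measures. It satisfies $\mathrm{TV}\le H$ and $1-\mathrm{TV}\ge\frac12(\int\sqrt{PQ})^2$.

Kairouz et al. (2015) show that every $(\varepsilon,\delta)$-indistinguishable pair of laws is a common post-processing of the law
$$\Big(\delta,\ \tfrac{(1-\delta)e^\varepsilon}{1+e^\varepsilon},\ \tfrac{1-\delta}{1+e^\varepsilon},\ 0\Big)$$
and its reversal. Hence, for inputs differing in one bit,
$$H^2(Q(a),Q(a'))\le2-\frac{2(1-\delta)}{\cosh(\varepsilon/2)}\le2\delta+\frac{\varepsilon^2}4\le\varepsilon^2.\tag{9}$$
This is the only consequence of privacy that we use. The next lemma is known (see Ordentlich & Polyanskiy, 2022), and we include its proof.

**Lemma 4** (Contraction)**.** *Suppose $H(Q^0,Q^1)\le\varepsilon$, and put $Q^z=zQ^1+(1-z)Q^0$.*

*(a) For $0<z<1$, $\int(Q^1-Q^0)^2/Q^z\le\varepsilon^2/(z(1-z))$.*

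*(b) If $U\to X\to Y$ is a Markov chain, $X$ is a bit and $Y\sim Q^X$, then $I(U;Y)\le\varepsilon^2I(U;X)$. In particular, $I(X;Y)\le\varepsilon^2$.*

*Proof.* Cauchy–Schwarz gives $(\sqrt{Q^1}+\sqrt{Q^0})^2\le Q^z/(z(1-z))$, which proves (a).

The integral in (a) is the second derivative of $z\mapsto\mathrm{KL}(Q^z\|Q^{z_0})$. The second derivative of $\mathrm{KL}(\mathrm{Bern}(z)\|\mathrm{Bern}(z_0))$ is $1/(z(1-z))$. Both functions and their first derivatives vanish at $z_0$, so the first function is at most $\varepsilon^2$ times the second. Take $z=\Pr[X=1\mid U]$ and $z_0=\Pr[X=1]$, and average. □

### A.5 The local lower bound: Theorem 4

**The graphs.** Let $\kappa>0$ be a small constant, and set
$$b=\min\big\{\max\{1,\lfloor1/(4\varepsilon)\rfloor\},\lfloor\kappa n\rfloor\big\},\qquad m=\lfloor\kappa n/b\rfloor.$$
Take disjoint vertex sets $U,V$, each consisting of $m$ blocks of size $b$. The other vertices form a clique $O=O_1\sqcup O_2$ with $|O_1|,|O_2|\ge n/4$.

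Draw independent uniform signs $\sigma_u$ for each $u\in U\cup V$, $\chi_I$ for each block $I$, and $Z_{IJ}$ for each pair of blocks $I\subseteq U$, $J\subseteq V$. Add the following edges.

- Join $u\in I$ to $v\in J$ if $\sigma_u\sigma_vZ_{IJ}=1$.
- Join every vertex of $U\cup V$ to all of $O_1$.
- For $u$ in any block $I$, put $s_u=\sigma_u\chi_I$, and join $u$ to all of $O_2$ if $s_u=1$.

The resulting graph is always dense.

**A doubled transcript.** For each $u\in U\cup V$, run its randomizer independently on both rows it could have, one for $s_u=1$ and one for $s_u=-1$. Let $T$ be the collection of these messages. Given $(\sigma,Z)$, it is independent of $\chi$.

The rows in $O$ are determined by $s$. Thus the protocol can be simulated from $(T,\sigma,\chi)$. Let $\widehat F(T,\sigma,\chi)$ be the mean output of the simulation, and define
$$\widehat c_{IJ}(T,\sigma)=\mathbb E_\chi[\widehat F\chi_I\chi_J],\qquad c_{IJ}(Z,\sigma)=\mathbb E_\chi[N_k\chi_I\chi_J].$$
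By the inequalities of Jensen and Bessel,
$$\mathbb E(\widehat N-N_k)^2\ge\sum_{I,J}\mathbb E(\widehat c_{IJ}-c_{IJ})^2.\tag{10}$$

**Separation.** Fix $\sigma$ and all entries of $Z$ except $Z_{IJ}$. Changing $Z_{IJ}$ from $-1$ to $1$ changes $A_{uv}$ by $\sigma_u\sigma_v$ for $(u,v)\in I\times J$.

Let $h(s_u,s_v)$ count the paths from $u$ to $v$ with $k-2$ internal vertices, all in $O$. For $o\in O$ we have $\mathbb E_\chi[s_uA_{uo}]=\frac12\mathbf 1[o\in O_2]$. Therefore
$$\mathbb E_\chi[h(s_u,s_v)\chi_I\chi_J]=\sigma_u\sigma_vh_0,$$
where $4h_0$ counts the sequences of $k-2$ distinct vertices of $O$ that begin and end in $O_2$. In particular, $4h_0\ge(n/5)^{k-2}$. The cycles formed by these paths change $c_{IJ}$ by $b^2h_0$.

Every other affected cycle uses a pair in $I\times J$ and a third vertex of $U\cup V$. There are at most $2k\kappa b^2n^{k-2}$ such potential cycles. For small $\kappa$, the total change in $c_{IJ}$ is thus at least $\Delta=b^2h_0/2$.

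**Indistinguishability.** For any Hilbert-valued function $\psi$ on $\{\pm1\}^b$ and uniform $x$, Fourier expansion gives Enflo's inequality:
$$\mathbb E\|\psi(x)-\psi(-x)\|^2=4\sum_{|E|\text{ odd}}\|\widehat\psi(E)\|^2\le4\sum_E|E|\,\|\widehat\psi(E)\|^2=\sum_{i=1}^b\mathbb E\|\psi(x)-\psi(x^{\oplus i})\|^2.$$
Here $x^{\oplus i}$ is $x$ with coordinate $i$ flipped.

Flipping $Z_{IJ}$ affects $4b$ messages in $T$. Consider one sent by $u\in I$. As $(\sigma_v)_{v\in J}$ varies, the $b$ affected input bits are uniform and the other input bits stay fixed. Apply the inequality to the square root of the message density. By (9), the average squared Hellinger distance is at most $b\varepsilon^2$. The same holds for messages from $J$.

The two conditional laws of $T$ therefore satisfy $\mathbb E_\sigma H^2\le4b^2\varepsilon^2$. If $b\ge2$, this is at most $1/4$, so $\mathbb E_\sigma(1-\mathrm{TV})\ge1/2$. If $b=1$, each of the four affected messages has affinity $\int\sqrt{PQ}\ge1/2$, so $1-\mathrm{TV}\ge2^{-9}$.

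**Conclusion.** For two equally likely values at distance at least $\Delta$, every estimator has mean squared error at least $\frac14\Delta^2(1-\mathrm{TV})$. Each summand of (10) is thus at least $2^{-11}\Delta^2$. Some graph in the family has RMSE at least
$$cm\Delta\ge cb\,n^{k-1}\ge c\min\{n^k,n^{k-1}/\varepsilon\}.\qquad\square$$

### A.6 Odd cycles: Theorem 5

**Lemma 5** (Testing reduction)**.** *Consider two random graphs, each dense with probability $1-o(1)$ and each with $\operatorname{Var}N_k=O(n^{2k-2})$. Suppose their mean counts differ by $\Delta$, and their transcripts under a local protocol have total variation distance at most $1/2$. Then the protocol has RMSE $\Omega(\Delta)$ on some dense graph.*

*Proof.* Let $C'$ be a large constant. If $\Delta\le C'n^{k-1}$, apply Theorem 4. Otherwise, by Chebyshev's inequality, each graph is dense and has count within $\Delta/4$ of its mean with probability at least $7/8$.

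The test that compares $\widehat N$ with the midpoint of the two means errs with probability at least $1/4$ under one distribution. Under that distribution, with probability at least $1/8$, the graph is dense and the error is at least $\Delta/4$. □

The next lemma removes the dependence caused by both endpoints seeing the same edge.

**Lemma 6** (Decoupling)**.** *If the edges are independent, the law of $(Y_1,\dots,Y_n)$ is within total variation distance $n\varepsilon^2$ of the product of its marginals.*

*Proof.* The KL divergence from the product is $\sum_vI(Y_v;Y_{<v})$. Fix $v$. The edges not incident to $v$ are independent of $Y_v$, so conditioning on them can only increase this summand. Condition on their values.

For $w<v$, the message $Y_w$ is now the output of a binary channel with input $A_{vw}$. Let $a_{v,-w}$ be row $v$ without this bit. The messages $Y_{<w}$ are generated from $a_{v,-w}$ and independent coins. Hence
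$$I(Y_v;Y_w\mid Y_{<w})\le I(Y_v,a_{v,-w};Y_w)\le\varepsilon^2I(Y_v,a_{v,-w};A_{vw})=\varepsilon^2I(Y_v;A_{vw}\mid a_{v,-w})\le\varepsilon^4.$$
We used Lemma 4(b) twice, and independence of the edges for the equality. Sum over $w<v$ and apply Pinsker's inequality. □

*Proof of Theorem 5.* If $n\varepsilon^2>1/8$, then $\min\{1,\zeta^{k/2}\}\le\min\{1,\sqrt8\,\eta\}$, and Theorem 4 applies. Assume $n\varepsilon^2\le1/8$.

**The graphs.** Let $\gamma^2=\min\{1,\zeta/12\}$. For nonzero $x,y\in\mathbb R^6$, put $\hat x=x/|x|$ and
$$\pi(x,y)=\tfrac12+\tfrac\gamma4\langle\hat x,\hat y\rangle\in[\tfrac14,\tfrac34].$$
Draw independent standard Gaussian vectors $s_1,\dots,s_n\in\mathbb R^6$. In $G_\pm$, the edges are conditionally independent with probabilities $\pi(\pm s_v,s_w)$. Both graphs are dense with probability $1-o(1)$. Detecting latent geometry through odd cycles follows Bubeck et al. (2016).

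Expand the probability that a fixed $k$-cycle is present. Every proper nonempty subset of its edges has a vertex of degree one and contributes zero. Since $\mathbb E\hat s\hat s^\top=I/6$ and $k$ is odd, the probability is $2^{-k}\pm(\gamma/4)^k6^{1-k}$. The mean counts differ by $\Theta(n^k\gamma^k)$.

By rotational symmetry, conditioning on one latent vector does not change that probability. Cycles sharing at most one vertex are therefore uncorrelated, and $\operatorname{Var}N_k=O(n^{2k-2})$. By Lemma 5, it remains to bound the distance between the transcripts by $1/2$.

**Interpolation.** For $t\in[-1,1]$, let $(\sigma_v,s_v)$ be independent pairs of jointly Gaussian standard vectors with $\mathbb E\sigma_vs_v^\top=tI$. Put $z_{vu}=\pi(\sigma_v,s_u)$ for $u\ne v$. Let $Q_v(y;z_v)$ be the density of user $v$'s message when its input bits are independent with means $z_{vu}$. Define
$$\Phi(y)=\prod_vQ_v(y_v;z_v),\qquad P_t(y)=\mathbb E\,\Phi(y).$$
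Lemma 6, applied conditionally on $s$, shows that the transcript law of $G_\pm$ is within distance $1/8$ of $P_{\pm1}$.

The Gaussian interpolation formula gives
$$\frac{d}{dt}P_t(y)=\sum_v\mathbb E\big[\nabla_{\sigma_v}\!\cdot\nabla_{s_v}\Phi(y)\big].\tag{11}$$
To justify it despite the singularity of $\hat x$, replace $\hat x$ by $x/\sqrt{|x|^2+\tau}$ and let $\tau\downarrow0$. For fixed $y$, the mixed derivatives are dominated by a multiple of $1/(|\sigma_v||s_v|)$, whose mean is bounded uniformly in $t$.

Given the latent vectors, draw $Y\sim\Phi$ and define the scores $f_{vu}=\partial_{z_{vu}}\log Q_v(Y_v;z_v)$. They have conditional mean zero. By (9), convexity of $H^2$ and Lemma 4(a), their conditional second moments are at most $6\varepsilon^2$.

The vector $\sigma_v$ occurs only in factor $v$ of $\Phi$, and $s_v$ occurs only in the other factors. Thus (11) implies $\|\frac d{dt}P_t\|_{L^1}\le\mathbb E|\sum_{v\ne w}\xi_{vw}|$, where
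$$\xi_{vw}=f_{wv}\sum_{u\ne v}c_{vwu}f_{vu},\qquad c_{vwu}=\big\langle\nabla_1\pi(\sigma_v,s_u),\nabla_2\pi(\sigma_w,s_v)\big\rangle.$$
Given the latent vectors, $\xi_{vw}$ is a centered function of $Y_v$ times a centered function of $Y_w$. Terms belonging to different unordered pairs are orthogonal. Therefore
$$\Big\|\frac d{dt}P_t\Big\|_{L^1}^2\le2\sum_{v\ne w}\mathbb E\xi_{vw}^2\le12\varepsilon^2\sum_{v\ne w}\mathbb E\Big(\sum_{u\ne v}c_{vwu}f_{vu}\Big)^2.\tag{12}$$

**Cancellation within a row.** We have
$$\nabla_1\pi(x,y)=\frac{\gamma}{4|x|}\big(\hat y-\langle\hat x,\hat y\rangle\hat x\big),$$
and symmetrically for $\nabla_2\pi$. Hence $|c_{vwu}|\le\gamma^2/(|\sigma_v||s_v|)$. In dimension six $\mathbb E|s_v|^{-4}=1/8$, so $\mathbb Ec_{vwu}^2\le\gamma^4/8$.

Fix $v,w$ and condition on $\sigma_v,s_v,\sigma_w,s_w$ and $z_v$. This fixes $c_{vww}$ and the joint law of the scores $(f_{vu})_u$. For $u\notin\{v,w\}$, the components of the $\hat s_u$ orthogonal to $\sigma_v$ remain independent and symmetric, and they are independent of $Y_v$. The corresponding $c_{vwu}$ are therefore independent and centered.

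All cross terms in the last square of (12) now vanish, and
$$\Big\|\frac d{dt}P_t\Big\|_{L^1}^2\le12\varepsilon^2\cdot n^3\cdot6\varepsilon^2\cdot\frac{\gamma^4}8=\frac{9\gamma^4}{\zeta^2}.$$
Integrating over $t$ gives $\mathrm{TV}(P_1,P_{-1})\le3\gamma^2/\zeta\le1/4$. The two transcript laws are thus within distance $1/8+1/4+1/8=1/2$. □

### A.7 The per-edge rate: Theorem 6

**Upper bound.** If $\varepsilon<n^{-1/2}$, output $0$. Otherwise, each edge releases $k$ copies of its bit with independent Laplace noise of scale $k/\varepsilon$. This gives matrices $A+M_1,\dots,A+M_k$. Output $\frac1{2k}\operatorname{tr}\prod_i(A+M_i)$.

For fixed $Z$,
$$\mathbb E\operatorname{tr}(M_iZ)^2\le C\varepsilon^{-2}\|Z\|_F^2,\qquad\mathbb E\|M_iZ\|_F^2\le Cn\varepsilon^{-2}\|Z\|_F^2.$$
Also $\|A\|_F\le n$. A term with $1\le j<k$ noise factors can be rotated to begin with a noise factor and end with $A$. Its $L^2$ norm is at most
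$$C\varepsilon^{-1}(\sqrt n/\varepsilon)^{j-1}n^{k-j}\le Cn^{k-1}/\varepsilon.$$
The term with $k$ noise factors has $L^2$ norm at most $Cn^{k/2}/\varepsilon^k$, by the same argument with $\|I\|_F=\sqrt n$. Equation (1) completes the bound.

**Lower bound.** By Theorem 4, it suffices to prove $\Omega(n^k\gamma^k)$ for $\gamma=\frac12\min\{1,1/(\varepsilon\sqrt n)\}$. We use the second-moment method for spiked matrices, as in Perry et al. (2018).

Compare $G(n,1/2)$ with the graph whose edge probabilities are $(1+\gamma s_vs_w)/2$, where $s$ is uniform on $\{\pm1\}^n$. The expansion in Appendix A.6 shows that the mean counts differ by $\Theta(n^k\gamma^k)$ and that both variances are $O(n^{2k-2})$. Both graphs are dense with probability $1-o(1)$.

For the channel of edge $e$, put $\bar Q_e=(Q_e^0+Q_e^1)/2$ and $\kappa_e=\frac14\int(Q_e^1-Q_e^0)^2/\bar Q_e$. Lemma 4(a) gives $\kappa_e\le\varepsilon^2$. With $x$ uniform on $\{\pm1\}^n$, the $\chi^2$ divergence between the transcripts satisfies
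$$1+\chi^2=\mathbb E\prod_{v<w}(1+\gamma^2\kappa_{vw}x_vx_w).$$
This is a polynomial in the $\kappa_e$ with nonnegative coefficients, so replacing each $\kappa_e$ by $\varepsilon^2$ can only increase it. Hence
$$1+\chi^2\le\mathbb E\exp\Big(\tfrac12\gamma^2\varepsilon^2\big(\textstyle\sum_vx_v\big)^2\Big)\le(1-\gamma^2\varepsilon^2n)^{-1/2}\le2/\sqrt3.$$
Thus $\mathrm{TV}\le\frac12\sqrt{\chi^2}<1/2$, and Lemma 5 applies. □
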